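# Multivariate goodness of fit tests in terms of local levels: least favourable distributions for one-sided tests and the calibration of equal local levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness of fit (GOF) tests that compare the empirical and the hypothetical distribution function at prescribed local levels are distribution-free on the line, but not in $\mathbb R^d$. We find least favourable null distributions for the one-sided versions of all such tests, for every sample size. Among all bivariate laws, the countermonotone law is least favourable. In every dimension, independence is least favourable within a class of positively dependent laws that contains all MTP$_2$ densities.

We then calibrate the one-sided tests with equal local levels, for fixed $d\ge2$ and fixed global level $\alpha$. Let $\tau=-\log(1-\alpha)$. Over the positively dependent class, the largest valid local level is asymptotic to $d!\,\tau/(d\log n\log\log n)^d$. Over all bivariate laws, it is asymptotic to $2\tau/(n\log n)$ when testing for a deficit of observations. When testing for an excess, one observation must be discounted, and the constant $2$ becomes $1/\kappa$ with an explicit $\kappa\approx1.15$. Over all laws on $\mathbb R^d$, the order is $n^{-\lfloor d/2\rfloor}$ up to logarithmic factors, with a discount of $\lfloor d/2\rfloor$ observations in the excess test. Two-sided confidence bands follow by Bonferroni's inequality.

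## 1. Introduction

Consider i.i.d. random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ and the null hypothesis that their cumulative distribution function (c.d.f.) is a given $F$. An *orthant* is a set $Q_x=\{y:y\le x\}$, with the coordinatewise order. We write $N(E)$ for the number of observations in a set $E$, $F(E)$ for its null probability, and $N(x)=N(Q_x)$.

Critical values $0=c_0\le c_1\le\dots\le c_n\le 1$ and $0\le\tilde c_1\le\dots\le\tilde c_{n+1}=1$ define two one-sided tests,
$$
\varphi^+=1\ \text{ iff }\ F(x)<c_{N(x)}\ \text{ for some }x,\qquad
\varphi^-=1\ \text{ iff }\ F(x)>\tilde c_{N(x)+1}\ \text{ for some }x.\tag{1.1}
$$
The first reacts to an excess of observations in some orthant, the second to a deficit. By right continuity, rational $x$ suffice in (1.1). The global levels are denoted by $\beta^\pm(F)=\mathbb P_F(\varphi^\pm=1)$. Inverting the tests gives the confidence band
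$$
c_{N(x)}\le F(x)\le\tilde c_{N(x)+1},\qquad x\in\mathbb R^d.\tag{1.2}
$$
The Kolmogorov–Smirnov (KS), Berk–Jones and higher criticism (HC) tests are all of this form.

Section 1.1 recalls local levels. Section 1.2 reviews what is known for $d\ge2$, and Section 1.3 summarizes the results.

### 1.1. Local levels and minimum p-values

Let $U_{1:n}\le\dots\le U_{n:n}$ be uniform order statistics and
$$B_i(m)=\mathbb P(U_{i:n}\le m)=\mathbb P(\mathrm{Bin}(n,m)\ge i),$$
with $B_i\equiv1$ for $i\le0$ and $B_i\equiv0$ for $i>n$. For $d=1$, Gontscharuk, Landwehr and Finner [13] describe a test by its *local levels* $B_i(c_i)$ or $1-B_i(\tilde c_i)$. They recommend equal local levels when nothing is known about the alternative. The resulting tests go back to Berk and Jones [4].

In any dimension, the tests with common local level $\eta$ reject when $M^+_{n,0}<\eta$ and $M_n^-<\eta$, respectively, where
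$$
M^+_{n,r}=\inf_xB_{N(x)-r}(F(x)),\qquad M_n^-=\inf_x\bigl[1-B_{N(x)+1}(F(x))\bigr].\tag{1.3}
$$
The *discount* $r\ge0$ will be needed only in Section 5. For each of these statistics and a class $\mathcal F$ of c.d.f.s, let $\alpha_n^{\rm loc}(\mathcal F)$ be the largest $\eta$ for which the global level is at most $\alpha$ throughout $\mathcal F$. On the line,
$$
\alpha_n^{\rm loc}\sim\frac{\tau}{2\log n\log\log n},\qquad\tau=-\log(1-\alpha).\tag{1.4}
$$
This is Lemma 5.1 of [13]; see also [12, 21].

### 1.2. Earlier work in higher dimensions

For $d\ge2$ the global level depends on $F$ [26]. To use (1.2) with unknown $F$, one therefore has to maximize $\beta^\pm(F)$.

Adler and Brown [1] solved this problem for the Gaussian limit of the one-sided bivariate KS statistic. They matched the orthants of $F$ with orthants of equal probability under the countermonotone law and applied Slepian's inequality. See [2] for the resulting large-sample bands. For finite $n$, the KS statistic has tail bounds with unspecified constants [18, 28] or with a factor growing in $n$ [22]. We know of no earlier identification of a least favourable law for general finite $n$.

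A Gaussian comparison does not suffice for equal local levels. In the bivariate worst case, rejections come from orthants containing only $O(\log n)$ observations, where the normal approximation fails.

The approach to (1.4) through HC tests, taken in [13], is not available either. Under independence and for $d\ge2$, the HC statistic is governed by the smallest non-empty orthant [10].

### 1.3. Results and outline

Section 2 gives the finite-sample comparison theorem, which holds for arbitrary local levels. It also contains an explicit bivariate Dvoretzky–Kiefer–Wolfowitz inequality. Section 3 bounds the contribution of neighbouring orthants to the global level. Sections 4 and 5 establish the following counterparts of (1.4).

| Class $\mathcal F$ | Least favourable law | $\alpha_n^{\rm loc}(\mathcal F)$ for the deficit test |
|---|---|---|
| positively dependent, $d\ge2$ | independence | $\sim d!\,\tau/(d\log n\log\log n)^d$ |
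| all laws, $d=2$ | countermonotone | $\sim2\tau/(n\log n)$ |
| all laws, $d\ge3$ | not determined | $n^{-\lfloor d/2\rfloor}$ up to logarithms |

Section 6 lists open questions. The longer proofs are in Appendices A, B and C.

## 2. Least favourable null distributions

Let $\Pi_d$ be the uniform law on $[0,1]^d$. Let $W$ be the countermonotone law, that is, the law of $(U,1-U)$ with $U$ uniform on $[0,1]$. Under $W$, orthants correspond to closed intervals for $U$.

Write $\xi=(\xi_1,\dots,\xi_d)$ for a vector with c.d.f. $F$, and $\xi_{<j}=(\xi_1,\dots,\xi_{j-1})$. We say that $F\in\mathcal P_d$ if
$$
\mathbb P(\xi_j\le y\mid\xi_{<j}\in D)\ge\mathbb P(\xi_j\le y\mid\xi_{<j}\in A)\tag{2.1}
$$
for all $2\le j\le d$, all $y$, all orthants $A\subset\mathbb R^{j-1}$, and all finite unions of orthants $D\subset A$ with $\mathbb P(\xi_{<j}\in D)>0$.

Clearly $\Pi_d\in\mathcal P_d$. For $d=2$, condition (2.1) is the left tail decreasing property of [11]. The class $\mathcal P_d$ contains every law with an MTP$_2$ density, meaning $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Indeed, such a law remains MTP$_2$ given $\xi_{<j}\in A$, so decreasing events are positively correlated under the conditional law [17]. Normal laws whose inverse covariance matrix has non-positive off-diagonal entries are examples.

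**Theorem 2.1 (Least favourable distributions).** *Let $n\ge1$ and let the critical values in (1.1) be arbitrary. For both signs:*

*(i) $\beta^\pm(F)\le\beta^\pm(W)$ for every c.d.f. $F$ on $\mathbb R^2$;*

*(ii) $\beta^\pm(F)\le\beta^\pm(\Pi_d)$ for every $d$ and every $F\in\mathcal P_d$.*

Thus a one-sided band calibrated under $W$ has exactly its nominal minimal coverage over all bivariate laws. The calibration involves only a univariate uniform sample.

The proof borrows from [1] the idea of matching sets of equal probability. Slepian's inequality is replaced by the following lemma, which is a case of the known closure of orthant orders under convolution [24, Section 6.G].

**Lemma 2.1.** *Let $A_1,\dots,A_q$ and $A_1',\dots,A_q'$ be events under laws $P$ and $P'$. Let $N$ and $N'$ be the counts of i.i.d. samples of size $n$ from these laws, and let $k_1,\dots,k_q$ be integers.*

*(i) If $P(\bigcup_{t\in S}A_t)\le P'(\bigcup_{t\in S}A_t')$ for all $S$, then*
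$$\mathbb P(N(A_t)\le k_t\text{ for all }t)\ge\mathbb P(N'(A'_t)\le k_t\text{ for all }t).$$

*(ii) If $P(\bigcap_{t\in S}A_t)\ge P'(\bigcap_{t\in S}A_t')$ for all $S$, then*
$$\mathbb P(N(A_t)\ge k_t\text{ for all }t)\ge\mathbb P(N'(A'_t)\ge k_t\text{ for all }t).$$

*Proof.* Each vector of counts is a sum of $n$ independent indicator vectors. Exchange these one at a time, conditioning on the sum $(s_1,\dots,s_q)$ of the other $n-1$.

In (i), the event is impossible if some $s_t>k_t$. Otherwise it says that the remaining observation avoids all sets with $s_t=k_t$. In (ii), the event is impossible if some $s_t<k_t-1$. Otherwise it says that the observation lies in all sets with $s_t=k_t-1$. In neither case can the exchange increase the conditional probability. ∎

For KS tests, the reduction to $W$ yields a closed bound.

**Corollary 2.1.** *For every c.d.f. $F$ on $\mathbb R^2$, all $n\ge1$, all $\lambda>0$ and both signs,*
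$$
\mathbb P_F\Bigl(\sqrt n\,\sup_x\pm\bigl(N(x)/n-F(x)\bigr)>\lambda\Bigr)\le e\,\lceil4\lambda^2\rceil\,e^{-2\lambda^2}.
$$

By the Gaussian lower bound in [1], the order $\lambda^2e^{-2\lambda^2}$ for large $\lambda$ cannot be improved uniformly in $n$.

## 3. Local bounds for the global level

Let $\eta=e^{-\ell}$. We call an orthant $Q$ *significant* if
$$B_{N(Q)}(F(Q))<\eta\quad\text{or}\quad1-B_{N(Q)+1}(F(Q))<\eta.$$
A pair of Borel sets $\underline Q\subset\overline Q$ is a *bracket*, and it *covers* the orthants lying between them. The bracket is *narrow* if
$$
F(\overline Q\setminus\underline Q)\le\mu/\ell,\qquad\text{where }\ \mu=\min\{F(\underline Q),1-F(\overline Q)\}>0.
$$
In both lemmas below, $F$ and $n$ are arbitrary, $\ell$ exceeds an absolute constant, and $C_d$ depends only on $d$.

**Lemma 3.1.** *A given narrow bracket covers a significant orthant with probability at most $C_d\,\eta$.*

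So all orthants in a narrow bracket together cost only a bounded number of local tests. Separating a fixed core from a small fluctuating remainder, as we do in the proof, is a device used in [28].

**Lemma 3.2.** *The probability that some orthant with $F(Q)\ge1/4$ is significant is at most $C_d\,\eta\,\ell^d(\ell+\log n)$.*

## 4. Equal local levels under positive dependence

From now on, $d\ge2$ and $\alpha\in(0,1)$ are fixed, and $E^+,E^-$ are independent standard exponential variables.

**Theorem 4.1 (Calibration under positive dependence).** *Under $\Pi_d$,*
$$
\frac{(d\log n\log\log n)^d}{d!}\,\bigl(M^+_{n,0},\,M_n^-\bigr)\longrightarrow(E^+,E^-)\quad\text{in distribution.}
$$
*Consequently, for each of the two statistics,*
$$
\alpha_n^{\rm loc}(\mathcal P_d)\sim\frac{d!\,\tau}{(d\log n\log\log n)^d}.
$$

**Remark 4.1.** Setting $d=1$ in this formula misses the factor $2$ in (1.4). On the line, orthants with probability near one contribute as much as those with probability near zero. For $d\ge2$ they are negligible, by Lemma 3.2.

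## 5. Distribution-free calibration of equal local levels

Under $W$, an orthant of probability zero can contain an observation. Hence $\beta^+(W)=1$ whenever $c_1>0$, and a distribution-free excess test cannot react to a single observation.

We therefore use the discount $r=1$. Under $W$, the statistics $M^+_{n,1}$ and $M^-_n$ are then the smallest exact one-sided p-values of the spacings $U_{b:n}-U_{a:n}$. Every spacing is thus tested at the same local level. Define
$$
\kappa=\int_0^1\frac{1-x}{x}\left(\frac{1-x+x\log x}{x-1-\log x}\right)^2dx\approx1.15 .
$$

**Theorem 5.1 (Distribution-free calibration in the plane).** *Under $W$,*
$$
n\log n\,\bigl(\kappa M^+_{n,1},\ \tfrac12M_n^-\bigr)\longrightarrow(E^+,E^-)\quad\text{in distribution.}
$$
*Consequently, over all bivariate c.d.f.s,*
$$
\alpha_n^{\rm loc}\sim\frac{\tau}{\kappa\,n\log n}\ \text{ for }M^+_{n,1},\qquad
\alpha_n^{\rm loc}\sim\frac{2\tau}{n\log n}\ \text{ for }M_n^-.
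$$

The proof counts local extrema over the windows of a random walk. This method is familiar from likelihood ratio and standardized scan statistics [7, 15, 25].

**Remark 5.1.** Calibrate each side of (1.2) at global level $\alpha/2$. By Theorem 2.1, the two-sided band has coverage at least $1-\alpha$ for every $n$, over $\mathcal P_d$ or over all bivariate laws, respectively. By Theorems 4.1 and 5.1, its coverage under $\Pi_d$ or $W$ tends to $(1-\alpha/2)^2$. Asymptotically, Bonferroni's inequality therefore wastes at most $\alpha^2/4$.

In higher dimensions we determine the power of $n$.

**Theorem 5.2 (Distribution-free calibration in $\mathbb R^d$).** *Let $r=\lfloor d/2\rfloor$. Over all c.d.f.s on $\mathbb R^d$, the local levels for $M^+_{n,r}$ and $M_n^-$ satisfy*
$$
c\,n^{-r}(\log n)^{-2d-1}\le\alpha_n^{\rm loc}\le C\,n^{-r}
$$
*for large $n$, where $c,C>0$ depend on $d$ and $\alpha$. If the discount is smaller than $r$, there is an $F$ under which the global level of the excess test tends to one, whatever positive local levels are used.*

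## 6. Concluding remarks

Theorem 2.1 places no restriction on the local levels. Any one-sided test of the form (1.1), including one tailored to a particular range as proposed in [13], can therefore be calibrated exactly over all bivariate laws or over $\mathcal P_d$.

For equal local levels, the dependence structure matters greatly. The effective number of tests is a power of $\log n$, up to iterated logarithms, under positive dependence. In the worst case it grows like a power of $n$.

Three questions remain open. We have not proved that $W$ and $\Pi_d$ are exactly least favourable for two-sided tests. We do not know whether a least favourable law among all laws exists for $d\ge3$. The logarithmic factor in Theorem 5.2 is also undetermined for $d\ge3$.

## Appendix A: Proofs of Section 2

**Proof of Theorem 2.1.** Acceptance at $x$ means that $N(x)$ is at most (for $\varphi^+$) or at least (for $\varphi^-$) an integer determined by $F(x)$. By monotone convergence, it is enough to consider finitely many $x$. In view of Lemma 2.1, it suffices to assign to each orthant an orthant of the comparison law with the same probability, such that probabilities of unions do not decrease and those of intersections do not increase.

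(i) Let $Q_t=\{\xi_1\le x_t,\xi_2\le y_t\}$, $a_t=\mathbb P(\xi_1\le x_t)$ and $m_t=F(Q_t)$. Assign to $Q_t$ the interval $I_t=(a_t-m_t,a_t]$, which is an orthant of $W$ up to a null set. Take any finite subfamily, numbered so that $y_1\ge\dots\ge y_q$.

For unions, let $b_t=\max_{s<t}a_s$, with $b_1=0$. Then
$$Q_t\setminus\bigcup_{s<t}Q_s\subset\Bigl\{\max_{s<t}x_s<\xi_1\le x_t\Bigr\}.$$
The probability of the left side is therefore at most
$$\min\{m_t,(a_t-b_t)_+\}=|I_t\cap(b_t,1]|.$$
The sets $I_t\cap(b_t,1]$ are disjoint, so summation gives $F(\bigcup Q_t)\le|\bigcup I_t|$.

For intersections, let $a_*=\min_ta_t$. Since $\bigcap Q_t=Q_q\cap\{\xi_1\le\min_tx_t\}$,
$$
F\Bigl(\bigcap Q_t\Bigr)\ge(m_q-a_q+a_*)_+=|I_q\cap(0,a_*]|\ge\Bigl|\bigcap I_t\Bigr|.
$$

(ii) Put $u_j(x)=\mathbb P(\xi_j\le x_j\mid\xi_{<j}\le x_{<j})$, with value $0$ if the condition has probability zero. Let $V_1,\dots,V_d$ be independent uniform variables, independent of $\xi$. Consider the events
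$$
H^{(j)}_x=\{\xi_k\le x_k\text{ for }k\le j,\ \ V_k\le u_k(x)\text{ for }k>j\},\qquad0\le j\le d.
$$
All have probability $F(x)$. They are the orthants of $F$ for $j=d$, and orthants of $\Pi_d$ for $j=0$.

We pass from $j$ to $j-1$. Conditioning on $V_{j+1},\dots,V_d$ restricts a union to a subfamily, and either leaves an intersection intact or makes it empty. So it suffices to compare families
$$A_t\cap\{\xi_j\le y_t\}\quad\text{and}\quad A_t\cap\{V_j\le u_t\},\qquad t=1,\dots,q.$$
Here $A_t$ is an orthant event for $\xi_{<j}$ (the sure event if $j=1$), $u_t=\mathbb P(\xi_j\le y_t\mid A_t)$, and $y_1\ge\dots\ge y_q$.

Let $R_t=A_t\setminus\bigcup_{s<t}A_s$. Condition (2.1) with $D=A_t\setminus R_t$ gives $\mathbb P(R_t,\xi_j\le y_t)\le u_t\mathbb P(R_t)$. Hence
$$
\mathbb P\Bigl(\bigcup_tA_t\cap\{\xi_j\le y_t\}\Bigr)=\sum_t\mathbb P(R_t,\xi_j\le y_t)\le\sum_tu_t\mathbb P(R_t)\le\mathbb P\Bigl(\bigcup_tA_t\cap\{V_j\le u_t\}\Bigr).
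$$
For $D=\bigcap_tA_t\subset A_q$, condition (2.1) gives
$$\mathbb P(D,\xi_j\le y_q)\ge u_q\mathbb P(D)\ge\mathbb P(D)\min_tu_t.$$
This is the required inequality for intersections. ∎

**Proof of Corollary 2.1.** Put $\varepsilon=\lambda/\sqrt n$, $K=\lceil4\lambda^2\rceil$ and $\delta=\varepsilon/K$. The KS tests have the form (1.1), so we may assume $F=W$. Let $G_n$ be the uniform empirical c.d.f. and $Z(t)=\pm(G_n(t)-t)$. Rejection implies $Z(t)-Z(s)>\varepsilon$ for some $s<t$. Replacing $s$ by $0$ if necessary, we have $Z(s)\le0$.

Let $j=\min\{\lfloor-Z(s)/\delta\rfloor,K-1\}$, and replace $t$ by $1$ if $j=K-1$. Then
$$Z(s)\le-j\delta,\qquad Z(t)\ge-j\delta+\varepsilon-\delta.$$
Since $G_n$ only jumps upwards, $Z$ takes the value $-j\delta$ in $[0,s]$ for the plus sign, and in $[s,t]$ for the minus sign. So one of the events $A_0,\dots,A_{K-1}$ occurs, where $A_j$ says that $Z$ visits $-j\delta$, for the first time at $\sigma_j$, and afterwards rises at least $\varepsilon-\delta$ above this value.

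We claim that $\mathbb P(A_j)\le\mathbb P(\sup Z\ge\varepsilon-\delta)$. This is clear for $j=0$. For $j\ge1$, the time $\sigma_j$ has finitely many possible values $v$, because $nG_n$ is integer-valued. For each $v$, apply to all observations the measure-preserving map
$$u\mapsto u-v\ \ (u>v),\qquad u\mapsto1-u\ \ (u\le v).$$
The new process equals $Z(v+t)-Z(v)$ for $t\le1-v$, and $-Z((1-t)-)$ for $t>1-v$. On $A_j\cap\{\sigma_j=v\}$, its supremum is at least $\varepsilon-\delta$, and its last visit to $j\delta$ is almost surely at $1-v$. The images for different $v$ are thus disjoint up to null sets, which proves the claim.

Massart's inequality [20] bounds $\mathbb P(\sup Z\ge\varepsilon-\delta)$ by $p=\exp(-2\lambda^2(1-1/K)^2)$ when $p<1/2$. Otherwise $Kp\ge1$. In both cases the rejection probability is at most $Kp\le eKe^{-2\lambda^2}$. ∎

## Appendix B: Proofs of Section 3

We need two preliminary facts.

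First, let $H(s,m)=s\log\frac sm+(1-s)\log\frac{1-s}{1-m}$ and $\zeta_m(k)=\operatorname{sgn}(k-nm)\sqrt{2nH(k/n,m)}$. With $\bar\Phi$ the standard normal tail, the inequalities of Zubkov and Serov [29] state that
$$
\bar\Phi(\zeta_m(k))\le B_k(m)\le\bar\Phi(\zeta_m(k-1)),\qquad2\le k\le n-1.\tag{B.1}
$$

Second, let $E$ be a Borel set with $nF(E)\le w^2$, where $w\ge1$, and put $\Delta_E=\sup_Q|N(Q\cap E)-nF(Q\cap E)|$. Then, for every $A>0$,
$$
\mathbb E\exp(A\Delta_E/w)\le C(A,d).\tag{B.2}
$$
To see this, let $J=N(E)$. We have $\Delta_E\le\sqrt J\,D+|J-\mathbb EJ|$, where $D$ is the normalized KS distance between the observations in $E$ and their conditional law. Kiefer's inequality [18] gives $\mathbb P(D>t\mid J)\le C_de^{-t^2}$. Moreover, $A\sqrt JD/w\le D^2/2+A^2J/(2w^2)$. The binomial moment generating function bounds both $\mathbb Ee^{aJ/w^2}$ and $\mathbb Ee^{\pm a(J-\mathbb EJ)/w}$ by $\exp(e^a)$ for $a>0$. The Cauchy–Schwarz inequality now yields (B.2). The same bound holds for complements of orthants.

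**Proof of Lemma 3.1.** A deficit in $Q$ is an excess in its complement, and the argument uses the shape of the sets only through (B.2). So it suffices to treat excesses. Put $m_0=F(\underline Q)$ and $\delta=F(\overline Q\setminus\underline Q)$, and let $K$ be a large absolute constant.

*Case 1: $n\mu\le K\ell$.* Let $k$ be the least integer with $B_k(m_0)<\eta$. Chernoff's bound gives $k\le2nm_0+\ell+1$. A significant excess in the bracket forces $N(\overline Q)\ge k$. The beta integral shows that $B_k(m)/m^k$ is non-increasing in $m$. Therefore
$$
\mathbb P(N(\overline Q)\ge k)\le\eta\,(1+\delta/m_0)^k\le\eta\,e^{2K+2}.
$$

*Case 2: $n\mu>K\ell$.* Put $w=\sqrt{n\mu/\ell}$, so that $n\delta\le w^2$. Define $z$ by $\bar\Phi(z)=\eta$, so that $z^2\asymp\ell$.

For $m\in[m_0,m_0+\delta]$ we have $m(1-m)\asymp\mu$. By Taylor's formula, if $K$ is large, the equation $2nH(s,m)=z^2$ has a solution $s(m)>m$, and $s(m)-m\asymp\mu/w$. Implicit differentiation gives
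$$s'(m)=\frac{v(1-v)}{m(1-m)}=1+O(1/w)\quad\text{for some }v\in(m,s(m)).$$
Hence $n(s(m)-m)$ is of order $w\ell$ and varies by only $O(w)$ over the bracket.

By (B.1), a significant excess at $Q$ requires $N(Q)>ns(F(Q))$. With $k_0=ns(m_0)$, it therefore requires
$$
N(\underline Q)+\Delta\ge k_0-Cw,\qquad\Delta=\sup_{Q}\bigl[N(Q\setminus\underline Q)-nF(Q\setminus\underline Q)\bigr],\tag{B.3}
$$
where the supremum is over the covered sets.

Next we claim that
$$
\mathbb P(N(\underline Q)\ge k_0-tw)\le\eta\,e^{C_1(t+1)},\qquad t\ge0.\tag{B.4}
$$
On $[nm_0-2,k_0]$, the function $\zeta_{m_0}$ has slope $O((n\mu)^{-1/2})=O(1/(wz))$. If $k_0-tw\ge nm_0$, then (B.4) follows from (B.1) and the inequality $\bar\Phi(z-u)\le\bar\Phi(z)e^{(z+1)u}$, $u\ge0$. Otherwise $t\ge c\ell$, and (B.4) is trivial for large $C_1$.

Condition on $N(\underline Q)=k\ge nm_0$. The remaining observations are i.i.d. on the complement of $\underline Q$, and their expected number in any set $E$ is at most $nF(E)$. So (B.2) gives
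$$\mathbb P(\Delta\ge tw\mid N(\underline Q)=k)\le C(A,d)e^{-At}.$$
Split the values of $N(\underline Q)$ below $k_0$ into intervals of length $w$, apply (B.4), and take $A>C_1$. The resulting geometric series shows that (B.3) and $N(\underline Q)\ge nm_0$ occur together with probability $O(\eta)$.

If instead $N(\underline Q)<nm_0$, then (B.3) requires $\Delta\ge(c\ell-C)w$. By (B.2) with $A\ge1/c$, this also has probability $O(\eta)$. ∎

**Proof of Lemma 3.2.** By the quantile transformation, each orthant event of $F$ is an orthant event of a copula of $F$. So we may assume uniform margins.

Suppose $1-F(x)\in[m,2m]$ with $m\le3/8$. Then every coordinate of $x$ is at least $1-2m$. A grid of mesh $m/(8d\ell)$ therefore covers these orthants by $O(\ell^d)$ narrow brackets. The range $\eta/n\le1-F(x)\le3/4$ requires $O(\ell+\log n)$ values of $m$, and Lemma 3.1 applies to each bracket.

With probability at least $1-d\eta$, no coordinate of any observation exceeds $1-\eta/n$. In that case, every orthant with $1-F(x)<\eta/n$ contains the whole sample and is not significant. ∎

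## Appendix C: Proofs of Sections 4 and 5

In Theorems 4.1 and 5.1, the assertions about $\alpha_n^{\rm loc}$ follow from the limit laws and Theorem 2.1, so only the limit laws need proof.

We use the Poisson approximation of [3]. Let $(J_a)$ be finitely many indicators, each independent of the family of those outside its neighbourhood. Then
$$
\Bigl|\mathbb P(\text{all }J_a=0)-\exp\Bigl(-\sum_a\mathbb EJ_a\Bigr)\Bigr|\le\sum_{a\sim a'}\mathbb EJ_a\,\mathbb EJ_{a'}+\sum_{a\sim a',\,a\ne a'}\mathbb E(J_aJ_{a'}),\tag{C.1}
$$
where $\sim$ denotes the neighbour relation, including $a\sim a$.

### Proof of Theorem 4.1

Let $T=\log n$, fix $\tau^\pm>0$, and put $\eta^\pm=d!\,\tau^\pm/(dT\log T)^d$. Let $\eta=e^{-\ell}$ be the larger of the two, and define $z^\pm$ by $\bar\Phi(z^\pm)=\eta^\pm$. Then $(z^\pm)^2/2\sim\ell\sim d\log T$. We show that the probability that neither test rejects tends to $e^{-\tau^+-\tau^-}$.

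Use the coordinates $t_j=-\log x_j$. For small $\varepsilon>0$, let
$$D_\varepsilon=\Bigl\{t:\ t_j\ge\varepsilon\text{ for all }j,\ \sum_jt_j\le1-\varepsilon\Bigr\}.$$

*Step 1: reduction to $TD_\varepsilon$.* With probability $1-O(n^{-\varepsilon}T^{d-1})$, all orthants with $F(x)<n^{-1-\varepsilon}$ are empty, and then they are not significant. Orthants with $F(x)\ge1/4$ contribute $O(T^{1-d})$ by Lemma 3.2.

The remaining $t\notin TD_\varepsilon$ lie within distance $O(\varepsilon T)$ of the boundary of the simplex $TD_0$. A grid of mesh $c/\ell$ in $t$ covers them by $O(\varepsilon(T\ell)^d)$ narrow brackets. By Lemma 3.1, they contribute $O(\varepsilon)$.

*Step 2: Gaussian approximation.* Let $\mathbb B$ be white noise on the unit cube, and put
$$Z_n(t)=\frac{N(x)-nF(x)}{\sqrt{nF(x)}},\qquad Z(t)=\frac{\mathbb B(Q_x)}{\sqrt{F(x)}}.$$
On $TD_\varepsilon$ we have $n^{-1+\varepsilon}\le F(x)\le n^{-\varepsilon}$. By (B.1) and Taylor's formula, the two tests reject there when $\pm Z_n(t)$ exceeds a threshold $z^\pm+o(\ell^{-1/2})$, uniformly in $t$.

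A grid of mesh $1/T$ on $0\le t_j\le T+1$ partitions the unit cube into $O(T^{2d})$ boxes. Replace $n$ by an independent Poisson sample size with mean $n$. This changes $N(x)$ by at most $\sqrt nF(x)$ in $L^1$.

The box counts are now independent Poisson variables. By the $L^1$ form of the Berry–Esseen theorem, each can be coupled to a normal variable with the same mean and variance at bounded $L^1$ distance. (For means below one this is trivial.) Extending these normal variables to a white noise, we obtain
$$\max|Z_n-Z|=O_P(T^{4d}n^{-\varepsilon/2})$$
over the corners of the grid cells that meet $TD_\varepsilon$.

Within one such cell, the orthants differ by a set of probability $O(F(x)/T)$. By (B.2) and a union bound, the largest oscillation of $Z_n$ in a cell is $O_P(T^{-1/2}\log T)$. The same holds for $Z$, by Dudley's entropy bound and Borell's inequality [19]. Hence
$$\sup_{TD_\varepsilon}|Z_n-Z|=o_P(\ell^{-1/2}).$$

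*Step 3: extremes of $Z$.* The field $Z$ is stationary with correlation $\exp(-\sum_j|s_j-t_j|/2)$. For every fixed box $A$, the Pickands–Piterbarg theorem [23, Theorem 7.1] gives
$$
\mathbb P\Bigl(\sup_AZ>u\Bigr)\sim|A|\,(u^2/2)^d\,\bar\Phi(u),\qquad u\to\infty.\tag{C.2}
$$
The Pickands constant here is a product of $d$ copies of $H_1=1$. Changing $u=z^\pm$ by $o(\ell^{-1/2})$ does not affect (C.2).

Tile $TD_\varepsilon$ by unit cubes and remove from each a margin of width $\gamma$. By (C.2), the margins contribute $O(\gamma)$ and the incomplete cubes contribute $o(1)$.

Let $Z^*$ be defined like $Z$, but using only the noise in $\prod_j[e^{-t_j-\ell},e^{-t_j}]$. The field $Z-Z^*$ has variance at most $de^{-\ell}$, and its increments have variance $O(|s-t|)$. By Dudley's and Borell's inequalities, its modulus exceeds $e^{-\ell/3}$ somewhere in a given cube with probability $o(\eta^2)$. So we may replace $Z$ by $Z^*$.

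For each reduced cube and each sign, take the indicator that $\sup(\pm Z^*)>z^\pm$ on that cube. Each indicator has $O(\ell^d)$ neighbours. By (C.2), the sum of their means tends to
$$d!\,|D_\varepsilon|\,(1-2\gamma)^d(\tau^++\tau^-).$$

If two different indicators equal one, then a field $\pm Z^*(s)\pm Z^*(t)$ exceeds $z^\pm+z^\pm$ on a product of two cubes. Its variance is at most $2+2e^{-\gamma}+o(1)$, because either the cubes are separated or the signs are opposite. Borell's inequality bounds the probability by $\eta^{1+c}$, with $c=c(\gamma)\in(0,1)$.

The right side of (C.1) is thus $O(T^d\ell^d\eta^{1+c})=o(1)$. Let $\gamma\to0$ and then $\varepsilon\to0$. Since $|D_0|=1/d!$, the theorem follows. ∎

### Proof of Theorem 5.1

Fix $\tau^\pm>0$, put $\eta^\pm=\tau^\pm/(n\log n)$, and let $\eta=e^{-\ell}$ be the larger of the two. Then $\ell\sim\log n$. We show that the probability that neither test rejects tends to $\exp(-\kappa\tau^+-\tau^-/2)$.

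A *window* is an integer interval $w=(a,b]$, and $i=b-a$ is its size. The excess test rejects iff $B_i(U_{b:n}-U_{a:n})<\eta^+$ for some window with $1\le a<b\le n$. The deficit test rejects iff $1-B_i(U_{b:n}-U_{a:n})<\eta^-$ for some window of size at most $n$, where now the endpoints $U_{0:n}=0$ and $U_{n+1:n}=1$ are admitted. All these p-values are uniformly distributed.

*Step 1: small and large windows.* Windows with $i<\varepsilon\ell$ contribute $O(\varepsilon)$, by a union bound.

Let $K$ be large and $i>K\ell$. Chernoff's bound gives $B_i^{-1}(\eta^\pm)>i/(2n)$. A rejecting window of size $i$ therefore yields a significant interval of length at least $K\ell/(2n)$. In the case of an excess, one enlarges the interval if necessary.

For $m\le1/4$, the intervals with length in $[m/2,m]$ are covered by $O(\ell^2/m)$ narrow brackets. Summing over dyadic $m$ and using Lemmas 3.1 and 3.2, we see that large windows contribute
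$$O(\eta n\ell/K)+O(\eta\ell^3)=O(1/K)+o(1).$$
From now on only windows with $\varepsilon\ell\le i\le K\ell$ are considered, and constants may depend on $\varepsilon$ and $K$.

*Step 2: exponential spacings.* Write $U_{j:n}=S_j/S_{n+1}$, where $S_j=Y_1+\dots+Y_j$ with independent standard exponential $Y_j$. Let $G_i$ be the c.d.f. of $S_i$.

Uniformly for $i,s=O(\ell)$, we have $B_i(s/n)\sim G_i(s)$ and $1-B_i(s/n)\sim1-G_i(s)$. Both tails change by a factor $1+o(1)$ if $s$ is multiplied by $1+O(n^{-1/3})$. Since $S_{n+1}/n=1+O_P(n^{-1/2})$, we may replace the p-values by
$$q_w^+=G_i(S_b-S_a),\qquad q_w^-=1-G_i(S_b-S_a),$$
at the cost of factors $1+o(1)$ in $\eta^\pm$.

Fix one sign and omit it from the notation. Let $I(x)=x-1-\log x$. Stirling's formula and integration of the gamma density show that, when $S_b-S_a=ix$,
$$
q_w\sim\frac{e^{-iI(x)}}{\sqrt{2\pi i}\,|1-x|}.\tag{C.3}
$$
This holds uniformly on compact subsets of $(0,1)$ for the plus sign, and of $(1,\infty)$ for the minus sign. Let $ix_i$ be the critical value of $S_b-S_a$. Then $x_i$ stays in such a compact set, $I(x_i)=\ell/i+o(1)$, and $e^{-iI(x_i)}\asymp\eta\sqrt\ell$.

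*Step 3: peaks.* Fix $R\in\mathbb N$. Call a rejecting window $w$ a *peak* if $q_w\le q_{w'}$ for all considered windows $w'$ whose endpoints are within $R$ of those of $w$. Some window rejects iff there is a peak. All but a vanishing fraction of the windows have a full set of such competitors, and we consider one of these.

Suppose that $x_i\to x$, and condition on rejection at $w$. Then $(S_b-S_a)/i\to x$ in probability. Given their sum, the spacings in $w$ are uniform on a simplex. The first $R$ and last $R$ of them thus converge to independent exponential variables with mean $x$. The spacings outside $w$ are unaffected.

By (C.3), adding a spacing $s$ to the window changes $-\log q_w$ by $\Lambda_x(s)+o(1)$, where
$$\Lambda_x(s)=s(1-1/x)-\log x.$$
Removing it has the opposite effect. The two ends are asymptotically independent, so the conditional probability of a peak tends to $\vartheta_R(x)^2$, where
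$$
\vartheta_R(x)=\mathbb P\Bigl(\sum_{j\le k}\Lambda_x(Y_j)\le0\text{ for }k\le R\Bigr)\ \mathbb P\Bigl(\sum_{j\le k}\Lambda_x(xY_j)\ge0\text{ for }k\le R\Bigr).
$$
Summing over positions and sizes, the expected number of peaks of the given sign tends to
$$
\tau^\pm\int_\varepsilon^K\vartheta_R(x(u))^2\,du,\tag{C.4}
$$
where $x(u)$ is the root of $I(x)=1/u$ on the appropriate side of $1$.

*Step 4: pairs of peaks.* Let $w,w'$ be overlapping windows of sizes $i,i'$, whose symmetric difference has $D$ elements. We claim that, for rejections of the same sign,
$$
\mathbb P(w\text{ and }w'\text{ reject})\le C\eta\rho^D\quad\text{with some }\rho<1.\tag{C.5}
$$
Rejection at $w$ means $L_w:=\sum_{j\in w}\Lambda_{x_i}(Y_j)>iI(x_i)$. Put
$$V=\tfrac12(L_w+L_{w'}),\qquad v=\tfrac12\bigl(iI(x_i)+i'I(x_{i'})\bigr).$$
The function $e^{\Lambda_x}$ is the likelihood ratio of the exponential laws with means $x$ and $1$. In $\mathbb Ee^V$, each common index therefore contributes a factor at most $1$, by Cauchy–Schwarz. Each index in the symmetric difference contributes a factor at most some $\rho<1$. Thus $\mathbb Ee^V\le\rho^D$.

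Under the law $\tilde{\mathbb P}$ with density proportional to $e^V$, the $Y_j$ are again independent exponential variables. One of the sets $w\cap w'$ and $w\setminus w'$ has at least $\varepsilon\ell/2$ elements. It contributes to $V$ an independent gamma variable, up to sign and shift, whose scale is bounded away from zero. So $V$ has density $O(\ell^{-1/2})$ under $\tilde{\mathbb P}$, and
$$
\mathbb P(V>v)=\mathbb Ee^V\cdot\tilde{\mathbb E}[e^{-V};V>v]\le C\rho^De^{-v}\ell^{-1/2}\le C\eta\rho^D.
$$
This proves (C.5).

Rejections at disjoint windows are independent. Rejections of opposite signs are monotone in opposite directions in the $Y_j$, so they are negatively correlated by Harris' inequality [14]. In both cases the joint probability is at most $\eta^2$.

There are $O(n\ell)$ peak indicators, each with $O(\ell^2)$ neighbours. Two distinct peaks of the same sign almost surely have $D>R$. The right side of (C.1) is therefore at most
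$$C\sum_{D>R}D\rho^D+o(1),$$
which vanishes as $n\to\infty$ and then $R\to\infty$.

*Step 5: the constants.* Let $y=\min(x,1/x)$ and $g=\log(1/y)/(1-y)$, so that $yg<1<g$. As $R\to\infty$, $\vartheta_R(x)$ decreases to
$$\vartheta(x)=\mathbb P(S_k\ge kyg\text{ for all }k)\ \mathbb P(S_k\le kg\text{ for all }k).$$
The first factor equals $1-yg$, by the ballot theorem for the Poisson process [27].

For the second factor, note that $\exp((1-y)(S_k-kg))$ is a martingale with mean one that tends to zero. The overshoot at the first $k$ with $S_k>kg$ is standard exponential. Optional stopping shows that such a $k$ exists with probability $y$. Hence
$$\vartheta(x)=(1-yg)(1-y)=1-y+y\log y.$$

In (C.4), let $R\to\infty$, then $\varepsilon\to0$ and $K\to\infty$, and substitute $u=1/I(x)$. The integral becomes $\int\vartheta(x)^2|I'(x)|I(x)^{-2}\,dx$. Over $(0,1)$ this is $\kappa$. Over $(1,\infty)$ we have $\vartheta(x)=I(x)/x$, and the integral is $\int_1^\infty(x^{-2}-x^{-3})\,dx=1/2$. ∎

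### Proof of Theorem 5.2

*Lower bound.* We show that both global levels are $O(\eta n^r\ell^{2d+1})$, uniformly in $F$, whenever $\eta=e^{-\ell}\le1/n$ and $n$ is large. As before, we may assume uniform margins.

Let $\eta/n\le m\le1/4$ and $\delta=m/(4\ell)$. We first prove that
$$
\text{the orthants with }F(Q)\le m\text{ are covered by }O(m^{-r}\ell^{2d})\text{ brackets with }F(\overline Q\setminus\underline Q)\le\delta.\tag{C.6}
$$
Differences of two open or closed orthants form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes [6, Theorem 5.1], there is a set of $M\asymp\delta^{-1}\log(1/\delta)$ points, with no ties in any coordinate, that has two properties. It meets every such difference of probability greater than $\delta$. It has at most $k=\lceil2Mm\rceil=O(\ell^2)$ points in any orthant of probability at most $m$.

Given $Q$, enlarge it one coordinate at a time to an open orthant $\overline Q$ containing the same points. Stop in each coordinate when the face carries one of the points in its relative interior, or has moved to infinity. Let $\underline Q$ be the smallest closed orthant containing the points of $\overline Q$, or the empty set if there are none. Then $\underline Q\subset Q\subset\overline Q$. The difference contains no point, so it has probability at most $\delta$.

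To count the sets $\overline Q$, we use the fact that $M'$ points determine $O(1+M'^r)$ maximal empty orthants [5, 16], and the sampling argument of [8]. Retain each point independently with probability $1/(k+1)$. Each $\overline Q$ becomes a maximal empty orthant with probability at least $e^{-1}(k+1)^{-d}$. Their number is thus $O(k^d(1+M/k)^r)$, which proves (C.6).

Apply (C.6) for dyadic $m\ge1/n$. The brackets that cover an orthant with $F(Q)\in[m/2,m]$ are narrow. A rejection with discount implies significance. By Lemmas 3.1 and 3.2, orthants with $F(Q)\ge1/n$ therefore contribute $O(\eta n^r\ell^{2d})$.

If $F(Q)<1/n$, the deficit test cannot reject at $Q$. If the excess test rejects there, let $i$ be the least integer with $B_i(F(Q))<\eta$. Then $1\le i\le\ell+3$ and
$$N(Q)\ge i+r,\qquad F(Q)\le m_i:=\min\{1/n,B_i^{-1}(\eta)\}.$$
Since $m_i\ge\eta/n$, we may use (C.6) with $m=m_i$. Each upper set has probability at most $m'=m_i(1+1/\ell)$, and
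$$B_{i+r}(m')\le(nm')^rB_i(m')\le C(nm_i)^r\eta.$$
Summing over the brackets and over $i$ gives $O(\eta n^r\ell^{2d+1})$.

*Upper bound.* Choose $j$ uniformly from $\{1,\dots,r\}$. Let $(\xi_{2j-1},\xi_{2j})=(U,1-U)$, and let all other coordinates equal $-1$. This law is uniform on $r$ segments, and every union of $r$ closed intervals, one from each segment, is cut out by an orthant.

In each segment, the largest gap between observations has probability $(\log n+O_P(1))/n$, and the smallest has probability $O_P(n^{-2})$ [9]. The union of the $r$ largest gaps gives $M_n^-=O_P(n^{-r})$. The union of the $r$ smallest gaps, with their endpoints, contains $2r$ observations, so
$$M^+_{n,r}\le B_r\bigl(O_P(n^{-2})\bigr)=O_P(n^{-r}).$$
Hence $\alpha_n^{\rm loc}\le Cn^{-r}$ in both cases.

Finally, with probability tending to one, every segment contains an observation. An orthant of probability zero then contains $r$ observations, so $M^+_{n,r'}=0$ for every $r'<r$. ∎
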